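\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\Next}{\mathrm{Next}}
\newcommand{\fin}{\mathrm{end}}

\title{\textbf{Greedy Nim with Size-Dependent Bounds:\\ Easy Outcomes and Intractable Grundy Values}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Greedy Nim in which at most $f(x)$ stones may be taken from a largest heap of size $x$.
For every fixed eventually periodic $f$, the normal and mis\`ere outcomes can be computed in polynomial time from the heap sizes in binary.
In contrast, we construct eventually periodic functions $f$ for which the outcome is given by a parity rule, while deciding whether the Grundy value equals $1$ is EXPTIME-complete when the number of heaps is unbounded.
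These games have the same moves as Greedy Nim outside a set of heap sizes of arbitrarily small density.
The complexity of the Grundy values of Greedy Nim itself remains open.
\end{abstract}

\section{Introduction}

There are two basic questions about a position of an impartial game.
The first asks for its \emph{outcome}, that is, for the player who wins it.
The second asks for its \emph{Grundy value}~\cite{sprague,grundy}, which determines the winner when the position is played alongside other games.
For Nim, Bouton's formula~\cite{bouton} answers both at once.

Many variants of Nim restrict the moves.
Schwartz~\cite{schwartz} limited each move to $k$ stones.
In Maximum Nim, studied by Levine~\cite{levine}, the limit is a function $f(x)$ of the size of the heap.
Albert and Nowakowski~\cite{albert} restricted the choice of heap instead: in Greedy Nim every move is made in a largest heap.
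Xu and Zhu~\cite{xu} imposed the greedy rule together with a constant limit, obtaining $k$-Bounded Greedy Nim, and Lv, Xu and Zhu~\cite{lv} solved a greedy version of Moore's Nim.

The outcomes of Greedy Nim and $k$-Bounded Greedy Nim are known in normal play~\cite{albert,xu} and, by the work of Omiya, Yoshinaka and Shinohara~\cite{omiya}, in mis\`ere play.
As the next problem, Omiya et al.\ ask for efficient algorithms, or closed formulas, for the Grundy values of these games.
For two-heap Greedy Nim the question goes back to~\cite{albert}.
Since the outcomes are so simple, one may hope for a general method that lifts the solution of a greedy game from outcomes to Grundy values.

Two kinds of hardness results are relevant to this hope.
Burke, Ferland and Teng~\cite{burke} proved that the Grundy values of Undirected Geography are PSPACE-hard to compute, although its outcomes are in P.
This separates the two questions for a game on graphs, provided that $\mathrm{P}\neq\mathrm{PSPACE}$.
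Gurvich and Vyalyi~\cite{gurvich}, building on Larsson and W\"astlund~\cite{larsson}, obtained an unconditional exponential lower bound for a fixed multidimensional subtraction game.
In their game the outcome is already hard.

In this paper, we consider the greedy version of Maximum Nim, which contains both games of~\cite{omiya}, and we separate the two questions unconditionally.
Theorem~\ref{thm:outcome} computes the normal and mis\`ere outcomes for every bound function $f$.
The running time is polynomial in the number of stones, and for fixed eventually periodic $f$ it is polynomial in the binary length of the position.
Our main result, Theorem~\ref{thm:main}, gives eventually periodic functions $f$ for which recognizing Grundy value $1$ is EXPTIME-complete.
In these games the outcome is still read off from the parity of one multiplicity, and only an arbitrarily small proportion of the heap sizes carry any bound.
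Hence no general method of the hoped-for kind exists, even for games this close to Greedy Nim.

The functions in Theorem~\ref{thm:main} are specially constructed and are not monotone, and the hard positions have many heaps.
The theorem therefore does not settle the cases $f\equiv\infty$ and $f\equiv k$, or the two-heap problem.
The idea of placing the gates of a circuit in residue classes of heap sizes is taken from~\cite{larsson}.
The gates themselves are different here, because they must work among the positions of Grundy value $1$ while the outcomes stay trivial.

\section{Preliminaries}

\subsection{Position}

A \emph{position} is a finite multiset of heap sizes.
We list it as $S=(x_1,\dots,x_n)$ with $x_1\ge\dots\ge x_n$.
Empty heaps are ignored, so we may assume $n\ge 3$.
For $x_1>0$, let $\alpha(S)$ be the number of heaps of size $x_1$.
We write $Z\cup j$ for the position obtained from $Z$ by adding one heap of size $j\ge0$.

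\subsection{Outcome and Grundy Value}

A \emph{follower} of $S$ is a position reached from $S$ in one move.
A player with no move loses in \emph{normal play} and wins in \emph{mis\`ere play}.
We call $S$ an \emph{N-position} if the player to move can force a win, and a \emph{P-position} otherwise.
These terms refer to normal play unless we say otherwise.

The Grundy value $\G(S)$ is the least non-negative integer that is not the Grundy value of a follower of $S$.
The mis\`ere Grundy value $\G^-(S)$ satisfies the same recursion, except that the empty position has value $1$.
In each convention the P-positions are those of value $0$.
The positions of value $1$ are those that become P-positions when played in a disjunctive sum with a separate single stone~\cite{conway}.
We often use the fact that $\G(S)=1$ if and only if $S$ is an N-position and no follower of $S$ has value $1$.

\section{$f$-Bounded Greedy Nim}

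\subsection{The Rule of $f$-Bounded Greedy Nim}

A \emph{bound function} is a map $f\colon\{1,2,\dots\}\to\{1,2,\dots\}\cup\{\infty\}$. Put
\[
 \ell(x)=\max\{0,\,x-f(x)\}.
\]
A move replaces one largest heap, of size $x>0$, by a heap of size $j$ with $\ell(x)\le j<x$.
We call this range of $j$ the \emph{window} of $x$.
Greedy Nim is the case $f\equiv\infty$, and $k$-Bounded Greedy Nim is the case $f\equiv k$.
We say that $f$ is \emph{eventually periodic} if, for some $p\geq 1$, we have $f(x+p)=f(x)$ for all sufficiently large $x$.

Mis\`ere play can be reduced to normal play by appending one last move; compare~\cite{stromquist}.
Under the greedy rule, an extra heap of size $1$ supplies this move.

\begin{fact}\label{fact:misere}
For every bound function and every position $S$, we have $\G^-(S)=\G(S\cup1)$.
\end{fact}
\begin{proof}
Both sides equal $1$ if $S$ is empty.
Otherwise the followers of $S\cup 1$ are the positions $S'\cup1$, where $S'$ is a follower of $S$, and induction applies.
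\end{proof}

\subsection{Solution for $f$-Bounded Greedy Nim}

The known solution of the unbounded game is as follows.

\begin{theorem}[\cite{albert,omiya}]\label{thm:known}
A position of Greedy Nim with $x_1\ge2$ is a P-position, in normal or in mis\`ere play, if and only if $\alpha(S)$ is even.
\end{theorem}

The same rule applies to any bound function, as soon as the three largest heaps are close together.
This is enough to determine all outcomes.

\begin{theorem}\label{thm:outcome}
Let $f$ be a bound function. The following hold in both normal and mis\`ere play.
\begin{enumerate}
\item[(1)] Suppose that $\ell(x_1)\le x_1-2$, and that $x_3>\ell(x_1)$ or $\ell(x_1)=0$. Then $S$ is a P-position if and only if $\alpha(S)$ is even.
\item[(2)] Given $S$ and $\ell(1),\dots,\ell(x_1)$, the outcome of $S$ can be computed in time polynomial in $n$ and $x_1$.
\item[(3)] If $f$ is fixed and eventually periodic, the outcome of $S$ can be computed in time polynomial in $n$ and $\log (x_1+2)$.
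\end{enumerate}
\end{theorem}

Adding a heap of size $1$ preserves the hypothesis of (1) and the value of $\alpha(S)$.
By Fact~\ref{fact:misere}, it therefore suffices to treat normal play.
We prove the three parts in order.

\subsubsection{Proof: The Parity Rule}

Let $c=x_1$ and $\ell(c)\le c-2$.
We prove the following statements together, by induction on the number of stones.
\begin{enumerate}
\item[(A)] If $\alpha(S)=1$, $x_2>\ell(c)$ and $x_3\ge\ell(c)$, then $S$ is an N-position.
\item[(B)] If $\alpha(S)$ is even and $x_3>\ell(c)$, then $S$ is a P-position.
\item[(C)] If $\alpha(S)$ is odd and at least $3$, then $S$ is an N-position.
\end{enumerate}
For (C), removing one stone gives a position covered by (B).
For (B), every follower is covered by (C) if $\alpha(S)\ge4$, and by (A) if $\alpha(S)=2$.
For (A), write $S=Z\cup c$ and $d=x_2$.

\medskip\noindent\textbf{Case 1: $\ell(d)\ge\ell(c)$.}
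The position $Z\cup d$ and all its followers are followers of $S$.
One of these positions is a P-position.

\medskip\noindent\textbf{Case 2: $\ell(d)<\ell(c)$.}
Here $\ell(d)\le d-2$.
If $\alpha(Z)$ is odd, move to $Z\cup d$, whose third heap is $x_3>\ell(d)$.
If $\alpha(Z)$ is even, move to $Z\cup(d-1)$, whose third heap is at least $d-1>\ell(d)$.
Both moves are legal, and (B) applies to the result.

\medskip
This proves (1) when $x_3>\ell(c)$.
It remains to consider $x_3=\ell(c)=0$.
If $x_2<c$, then $S$ is an N-position, by (A) if $x_2>0$ and by taking the whole heap if $x_2=0$.
It follows that $(c,c)$ is a P-position. \qed

\subsubsection{Proof: Arbitrary Bound Functions}

For $x_1\ge a\ge b\ge c\geq 0$ with $c\le x_3$, define
\[
 S[a,b,c]=\bigl(a,\;b,\;\min\{x_3,c\},\dots,\min\{x_n,c\}\bigr).
\]
Its third heap is $c$, and $S=S[x_1,x_2,x_3]$.
If $a=0$, it is a P-position. Otherwise one of the following cases applies.
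\begin{itemize}
\item If $c\le\ell(a)$, its followers are $S[\max\{b,j\},\min\{b,j\},c]$ for $\ell(a)\le j<a$.
\item If $c>\ell(a)$ and $\ell(a)\le a-2$, part (1) gives its outcome.
\item If $c>\ell(a)=a-1$, then $a=b=c$. The next $\alpha(S[a,a,a])$ moves are forced, and they lead to $S[a-1,a-1,a-1]$.
\end{itemize}
Dynamic programming over the $O(x_1^3)$ triples proves (2). \qed

\subsubsection{Proof: Eventually Periodic Bound Functions}

Fix $K\ge2$ bounding all finite values of $f$.
Put $c=x_3$, and let $O(a,b)$ be the outcome of $S[a,b,c]$.

Let $t\le c$ be the largest integer with $t=0$ or $\ell(t)\le t-2$. It can be found using periodicity.
Play from $S[c,c,c]$ is forced, one stone at a time, until $S[t,t,t]$ is reached.
This position is empty or is covered by (1), so we obtain $O(c,c)$.
The recursion above then gives the boundedly many outcomes $O(a,b)$ with $a<c+K$.

Let $a\ge c+K$.
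If $f(a)=\infty$, then by (1) we have a P-position exactly when $a=b$.
Otherwise $c\le\ell(a)$, and the first case of the recursion applies.
Thus the vector
\[
 B(a)=\bigl(O(a,b)\bigr)_{\max\{c,a-K\}\le b\le a}
\]
is determined by $f(a)$ and $B(a-1),\dots,B(a-K)$.
Beyond the preperiod of $f$, the last $K$ vectors and the residue of $a$ modulo the period evolve under a fixed map on a fixed finite set.
Any iterate of such a map can be evaluated by reducing the number of iterations modulo a constant.
This gives $O(a,x_2)$ for $x_2\le a\le x_2+K$.
For larger $a$, the outcome $O(a,x_2)$ is determined by $f(a)$ and $O(a-1,x_2),\dots,O(a-K,x_2)$.
The same argument then gives $O(x_1,x_2)$. \qed

\section{Grundy Values of $f$-Bounded Greedy Nim}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
For every integer $M\ge5$ there is an eventually periodic bound function $f$ with the following properties.
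\begin{enumerate}
\item[(1)] We have $f(x)=\infty$ unless $x\equiv0,1,2$ or $3\pmod M$.
\item[(2)] Let $x_1\ge2$. Put $t=x_1-1$ if $f(x_1)=1$, and $t=x_1$ otherwise. Then $S$ is a P-position, in normal or in mis\`ere play, if and only if it has an even number of heaps of size $t$.
\item[(3)] Deciding whether $\G(S)=1$, for a position $S$ with any number of heaps, is EXPTIME-complete if the heap sizes are written in binary and PSPACE-complete if they are written in unary. The same holds for $\G^-$.
\end{enumerate}
\end{theorem}

Since $\mathrm{P}\ne\mathrm{EXPTIME}$ by the time hierarchy theorem, we obtain the following.

\begin{corollary}
For the games of Theorem~\ref{thm:main}, with heap sizes in binary, no polynomial-time algorithm computes the Grundy value.
Deciding the winner of the disjunctive sum of a position and a separate single stone is EXPTIME-complete, in both normal and mis\`ere play.
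\end{corollary}

Section~\ref{sec:rule} defines a family of bound functions satisfying (1) and (2).
Section~\ref{sec:one} shows that, among positions of value $1$, the largest heap behaves like a token that must jump into a prescribed interval.
Section~\ref{sec:board} turns this into a system of tokens on a board.
Section~\ref{sec:circuit} builds Boolean circuits on the board, and Section~\ref{sec:machine} uses them to simulate an alternating machine.

\subsection{The Rule of the Hard Game}\label{sec:rule}

Put $[s]=Ms+1$ for $s\ge0$.
For $s\ge1$, \emph{block} $s$ consists of the sizes $[s-1]+1,\dots,[s]$, and we refer to its largest size as \emph{seat} $s$.
Each seat $s\ge1$ is either \emph{idle} or has a \emph{target} given by integers $0\le\lo(s)\le\hi(s)$.
We require $\hi(s)\le s-2$ for non-idle $s\ge2$, and $\lo(1)=\hi(1)=0$.
These data define $f$ as follows. We put $f(1)=\infty$, and in block $s$ we use the table below.
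\begin{center}
\begin{tabular}{lll}
\hline
size $x$ & name & $\ell(x)$\\ \hline
$[s]$ & seat & $0$ if $s$ is idle, otherwise $[\hi(s)]+1$\\
$[s]-1$ & forced & $x-1$\\
$[s-1]+3,\dots,[s]-2$ & plain & $0$\\
$[s-1]+2$ & forced & $x-1$\\
$[s-1]+1$ & foot & $0$ if $s$ is idle or $\lo(s)=0$, otherwise $[\lo(s)]$\\ \hline
\end{tabular}
\end{center}
We take $f(x)=\infty$ where $\ell(x)=0$, and $f(x)=x-\ell(x)$ elsewhere.
Then $f(x)=1$ exactly at the forced sizes, no two forced sizes are consecutive, and Theorem~\ref{thm:main}(1) holds.

\begin{lemma}\label{lem:parity}
If $x_1>0$ is not forced, then $S$ is a P-position if and only if $\alpha(S)$ is even.
In particular, $\G(S)=1$ if moreover $\alpha(S)$ is odd and at least $3$.
\end{lemma}
\begin{proof}
We use induction on the number of stones.
If $\alpha(S)\ge2$, every move keeps $x_1$ and lowers $\alpha$ by one, which gives both assertions.
So let $S=Z\cup c$, where the largest heap $e$ of $Z$ is smaller than $c$.
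If $c\le2$, then $\ell(c)=0$, and one of $Z$ and $Z\cup1$ is a follower that is a P-position.
Otherwise let $b$ be the largest forced size below $c$. The table shows that $\ell(c)\le b-1$.
If $e\le b$, then $Z\cup(b-1)$ is the only follower of $Z\cup b$, so one of these two is a P-position.
If $e>b$, then $e$ is not forced, and one of $Z\cup e$ and $Z\cup(e-1)$ is a P-position by induction.
In each case $S$ is an N-position.
\end{proof}

\begin{lemma}\label{lem:ones}
If $x_1\ge2$, then $\G(S\cup1)=\G(S)$, and hence $\G^-(S)=\G(S)$.
\end{lemma}
\begin{proof}
Write $S=Z\cup x_1$ and use induction.
The followers $Z\cup j$ of $S$ and $Z\cup1\cup j$ of $S\cup 1$ have equal values whenever they contain a heap of size at least $2$.
If some follower does not, then $Z$ consists of ones and $\ell(x_1)=0$, because $\ell$ never takes the value $1$.
In that case the choices $j=0,1$ together contribute the values $0$ and $1$, for $S$ as well as for $S\cup1$.
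The last assertion follows from Fact~\ref{fact:misere}.
\end{proof}

Suppose that $x_1$ is forced, and that $S$ has $m$ heaps of size $x_1$ and $m'$ heaps of size $x_1-1$.
After $m$ forced moves, Lemma~\ref{lem:parity} applies with $\alpha=m+m'$.
So $S$ is a P-position exactly when $m'$ is even.
Together with Lemmas~\ref{lem:parity} and~\ref{lem:ones}, this proves Theorem~\ref{thm:main}(2).
From now on we disregard heaps of size $1$ whenever a larger heap is present.
In particular, the size $[0]=1$ represents a removed heap.

\subsection{Positions of Grundy Value One}\label{sec:one}

\begin{definition}
A position is \emph{headed} if its largest heap is unique and has size $[s]$ for some $s\ge1$.
\end{definition}

\begin{fact}\label{fact:someone}
If $b$ is forced and no heap of $R$ exceeds $b$, then $\G(R\cup j)=1$ for some $j\le b$.
If $R$ has a heap of size $b$, we can take $j\in\{b-1,b\}$.
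\end{fact}
\begin{proof}
The only follower of $R\cup b$ is $R\cup(b-1)$.
So either $\G(R\cup b)=1$ or $R\cup(b-1)$ is an N-position.
In the latter case, $R\cup(b-1)$ has value $1$ or has a follower of value $1$.
If $R$ contains $b$, there is only one follower, so the value is $1$.
Otherwise every follower has the form $R\cup j$ with $j<b-1$.
\end{proof}

The next lemma shows that plain sizes cannot pass on information about value $1$.

\begin{lemma}\label{lem:plain}
Suppose that the largest heap of $S$ has a plain size in block $r$.
Then whether $\G(S)=1$ depends only on the heaps of $S$ that have plain sizes in block $r$.
\end{lemma}
\begin{proof}
Write $S=R\cup x_1$. Its followers are all the positions $R\cup j$ with $j<x_1$.
If $R$ has no plain heap in block $r$, apply Fact~\ref{fact:someone} with $b=[r-1]+2$.
It gives a follower of value $1$, so $\G(S)\ne1$.
Otherwise the largest heap of every follower is plain and lies in block $r$.
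The outcome of $S$ depends only on $\alpha(S)$, and the claim follows by induction on the total size of the plain heaps in block $r$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $s\ge1$, and let the largest heap $e$ of $Z$ satisfy $\max\{2,\ell([s])\}\le e<[s]$.
Then $\G(Z\cup[s])=1$ if and only if all of the following hold.
\begin{enumerate}
\item[(1)] $Z$ is headed and $s$ is not idle.
\item[(2)] Some $j<e$ has $\G(Z\cup j)=1$, and the largest such $j$ satisfies $[\lo(s)]\le j\le[\hi(s)]$.
\item[(3)] This $j$ exceeds $[\hi(u)]$ for every non-idle seat $u$ with $e<[u]<[s]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $v(j)=\G(Z\cup j)$, and let $W$ be the window of $[s]$.
By Lemma~\ref{lem:parity}, $v([s])=1$ if and only if $v$ does not take the value $1$ on $W$.
Since $\ell([s])$ is $0$ or a foot, $W$ contains every size below $[s]$ in the block of $e$.

\medskip\noindent\textbf{Case 1: $Z$ is not headed.}
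We find a size in $W$ at which $v$ equals $1$.
\begin{itemize}
\item If $e$ is forced, Fact~\ref{fact:someone} gives $v(e)=1$ or $v(e-1)=1$.
\item Let $e$ be a foot. If $\alpha(Z)$ is even, then $v(e)=1$ by Lemma~\ref{lem:parity}. If $\alpha(Z)$ is odd, then $v(e)=0$, and $v(e+1)=1$ because $e+1$ is forced.
\item If $e$ is a seat, then $\alpha(Z)\ge2$, and Lemma~\ref{lem:parity} gives $v(e)=1$ or $v(e-1)=1$.
\item Let $e$ be plain, in block $r$. Fact~\ref{fact:someone} gives $j\le[r]-1$ with $v(j)=1$. If $j\notin W$, then $j$ lies below block $r$. In that case Lemma~\ref{lem:plain} gives $v([r-1]+2)=1$.
\end{itemize}

\noindent\textbf{Case 2: $Z$ is headed.}
Then $v(e)=0$. For $c>e$, Lemma~\ref{lem:parity} gives $v(c)\neq0$ if $c$ is not forced.
If $c>e$ is forced, then $c-1$ exceeds $e$ and is not forced, so $v(c)=0$.

Let $j$ be the largest size below $e$ with $v(j)=1$, and put $j=-1$ if there is none.
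The first size above $e$ at which $v$ equals $1$ is the first non-forced size $c>e$ with $\ell(c)>j$.
Since $W$ contains $e,\dots,[s]-1$, we have $v([s])=1$ exactly when this first size is $[s]$.
Equivalently,
\[
 j<\ell([s]),\qquad\text{and}\qquad \ell(c)\le j\ \text{ for every non-forced $c$ with $e<c<[s]$.}
\]
The foot of block $s$ is one of these sizes $c$. So the condition implies $j\ge0$, and then $j\ge1$ by Lemma~\ref{lem:ones}.
Substituting the values of $\ell$ from the table gives (1)--(3).
\end{proof}

\subsection{Boards}\label{sec:board}

Condition (3) of Lemma~\ref{lem:step} says that an empty seat can obstruct a heap above it.
We use two additional heaps to remove these obstructions, except where we want them.
The result is the following system.

\begin{definition}
A \emph{board} is an ordered sequence $\bot<p_1<p_2<\cdots$, where the $p_i$ are called \emph{places}.
Each place $p$ has a \emph{target} $T(p)$, a non-empty interval of this sequence lying below $p$.
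Some places are \emph{tied} to the place immediately below them.
If $p$ is tied to $p'$, we require that $p'$ is not itself tied and that $\max T(p)\le\max T(p')$.
The place $p_2$ is tied to $p_1$, and $T(p_1)=T(p_2)=\{\bot\}$.
\end{definition}

A \emph{configuration} is a finite set $C$ of places, which we think of as carrying tokens.
Let $u=\max C$.
A \emph{drop} is either $\bot$ or a place $t<u$ outside $C$.
Its \emph{result} is obtained by moving the token from $u$ to $t$, or by deleting it if $t=\bot$.

\begin{definition}\label{def:true}
A configuration $C\subseteq\{p_1,p_2\}$ is \emph{true} if and only if $C=\{p_1,p_2\}$.
Any other configuration, with $u=\max C$, is true if and only if both of the following hold.
\begin{itemize}
\item If $u$ is tied to $u'$, then $u'\in C$.
\item Some drop has a true result, and the highest such drop lies in $T(u)$.
\end{itemize}
\end{definition}

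A configuration that is not true is \emph{false}.
Starting from a true configuration and always taking the highest drop with a true result, we reach $\{p_1,p_2\}$.
We call this sequence the \emph{main line}.

A board determines a bound function as follows.
Seats $g\equiv1\pmod3$ are \emph{guards}.
Seats $1,2,3,4$ have $\lo=\hi=0$, and each guard $g\ge7$ has $\lo(g)=\hi(g)=g-6$.
Divide the places into \emph{units}, each a tied pair or a single place, and number the units $0,1,2,\dots$ from below.
Put the lower place of unit $i$ on seat $9i+2$, and its upper place, if any, on seat $9i+3$.
For a place $p$, let $\lo(p)$ and $\hi(p)$ be the seats of $\min T(p)$ and $\max T(p)$, where $\bot$ counts as $0$.
All other seats are idle.

We identify places with their seats, and configurations with the corresponding positions.
The construction ensures that
\begin{equation}\label{eq:far}
 \text{if $g\ge4$ is a guard and $u\in\{g+1,g+2\}$ is not idle, then $g\ge10$ and $\hi(u)\le g-6$.}
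\end{equation}

\begin{lemma}\label{lem:board}
Let $g\ge4$ be a guard above all places of a configuration $C$.
Then $C$ is true if and only if $\G(C\cup[g]\cup[g-3])=1$.
\end{lemma}
\begin{proof}
Write $F(g,Z)$ for the statement $\G(Z\cup[g]\cup[g-3])=1$.
Call $(g,Z)$ \emph{admissible} if $g\geq 4$ is a guard and either all heaps of $Z$ are below $[g]$, or $Z$ is headed with largest heap $[g+1]$ or $[g+2]$.
Call $Z$ \emph{proper} if its heaps of size at least $2$ occupy distinct places.

\medskip\noindent\textbf{Step 1: A headed position with largest heap $[s]$, $s\le4$, has value $1$ exactly when its heaps are $[1],\dots,[s]$.}

Among single heaps of sizes $2,\dots,M$, the forced ones have value $0$.
The others have the heap $1$ as a follower, so they do not have value $1$.
Since $\ell([1])=2$, the single heap $[1]$ has value $1$.
It is a follower of each of the single heaps $[2],[3],[4]$, so these do not have value $1$.

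Now consider $Z\cup[s]$, where $Z$ has a heap of size at least $2$.
By Lemma~\ref{lem:step}, its value is $1$ exactly when $Z$ is headed with largest heap $[s-1]$, and $1$ is the largest $j<[s-1]$ with $\G(Z\cup j)=1$.
By induction on $s$, this happens exactly when the heaps of $Z$ are $[1],\dots,[s-1]$.

\medskip\noindent\textbf{Step 2: If $(g,Z)$ is admissible and $F(g,Z)$ holds, then $Z$ is proper.}

We use induction on the number of stones in $Z\cup[g]\cup[g-3]$.
Suppose first that $Z=Z'\cup[u]$ with $u\in\{g+1,g+2\}$.
By \eqref{eq:far}, Lemma~\ref{lem:step} applies.
It shows that $u$ is a place and that $F(g,Z'\cup j)$ holds for some admissible pair $(g,Z'\cup j)$.
So $Z'$ is proper, and hence so is $Z$.

Suppose next that all heaps of $Z$ are below $[g]$.
If $g=4$, use Step~1.
If $g\ge7$, Lemma~\ref{lem:step} shows that $Z\cup[g-3]$ is headed and that $F(g-3,Z)$ holds.
The pair $(g-3,Z)$ is then admissible, and induction applies.

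\medskip\noindent\textbf{Step 3: If $g\ge7$ and $Z$ is proper with all heaps below $[g]$, then $F(g,Z)$ is equivalent to $F(g-3,Z)$.}

One direction was shown in Step~2.
For the other, put $h=g-3$ and assume $F(h,Z)$.
The position $R=Z\cup[h]$ is headed. Let $e$ be its largest heap.
We apply Lemma~\ref{lem:step} to $R\cup[g]$ with $j=[h-3]$.
Condition (3) holds by \eqref{eq:far}.
It remains to show that $\G(R\cup j')\ne1$ whenever $[h-3]<j'<e$.

Suppose that $\G(R\cup j')=1$. Note that $R\cup j'$ has no heap of size $[h-3]$.
For $h=4$ this contradicts Step~1, so let $h\ge7$.
If $Z$ contains $[h+2]$, then it contains $[h+1]$.
Indeed, otherwise $\hi(h+2)\le\hi(h+1)$ would make conditions (2) and (3) of Lemma~\ref{lem:step} incompatible for $Z\cup[h]\cup[h-3]$.
Thus $R$ occupies every seat from $[h]$ up to $e$.

Apply Lemma~\ref{lem:step} repeatedly, starting from $R\cup j'$ and passing each time to the position of value $1$ given by condition (2).
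A heap on one of the seats $h,h+1,h+2$ is reduced to at most $[h-6]$.
If $j'\ge[h]$, we arrive at a position whose second heap is $j'$, and $j'$ is either not a seat or is repeated.
This contradicts condition (1).

So $j'<[h]$, and in due course the heap $[h]$ is reduced to $[h-6]$.
At least one heap above $[h-3]$ remains, and the new heap $[h-6]$ keeps Lemma~\ref{lem:step} applicable.
The remaining heaps above $[h-3]$ must therefore occupy distinct non-idle seats among $h-2$ and $h-1$.
By \eqref{eq:far}, each of them is reduced to at most $[h-9]$.
When the last of them is reduced, the guard $h-3$ is empty and has $\hi(h-3)=h-9$.
This contradicts condition (3).

\medskip\noindent\textbf{Step 4: If $(g,Z)$ is admissible and $Z$ is proper, then $F(g,Z)$ holds exactly when $Z$ is true.}

We use induction on the number of stones.
If all heaps of $Z$ are below $[g]$, use Step~1 for $g=4$ and Step~3 for $g\ge7$.
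Otherwise apply Lemma~\ref{lem:step} to the highest place $u\in\{g+1,g+2\}$ of $Z$.
If $u$ is tied and $u-1$ is empty, conditions (2) and (3) are incompatible, as required.
In all other cases seat $u-1$ is occupied, so conditions (1) and (3) hold.
By Step~2, only sizes $j$ that represent drops can give value $1$.
By induction, condition (2) is then the second condition of Definition~\ref{def:true}.
\end{proof}

\subsection{Circuits}\label{sec:circuit}

We build a board from below, using \emph{control places} and \emph{data places}.
The places $p_1$ and $p_2$ are control places, and the target of every other control place will consist of control places.
The number of control tokens therefore never decreases along a main line, which gives the following.

\begin{fact}\label{fact:two}
A true configuration has at most two control tokens.
\end{fact}

A \emph{layer} is a set of consecutive control places, divided into pairs of consecutive places called \emph{wires}.
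We write $w^+>w^-$ for the two places of a wire $w$.
Let $z$ be a set of data places below the layer.
We put $w(z)=1$ if $z\cup w$ is true, and $w(z)=0$ otherwise.
The layer is \emph{clean} if $z\cup X$ is false for every such $z$ and every two-element subset $X$ of the layer that is not a wire.
The layer $\{p_1,p_2\}$ is clean, and its wire has value $1$.

\subsubsection{Gates}

Immediately above a clean layer $L$ we may put a layer $L'$, each of whose wires $\{a,b\}$, $a>b$, is one of the following \emph{gates}.
Here $w$ and $y$ are wires of $L$, and $y$ lies immediately above $w$.
\begin{center}
\begin{tabular}{llll}
\hline
gate & $T(a)$ & $T(b)$ & $a$ tied to $b$\\ \hline
$\mathrm{Pass}(w)$ & $\{w^-\}$ & $\{w^+\}$ & yes\\
$\mathrm{Diff}(w,y)$ & $\{w^-\}$ & $\{w^+,y^-\}$ & yes\\
$\mathrm{Copy}(w)$ & $\{w^+\}$ & $\{w^-\}$ & no\\ \hline
\end{tabular}
\end{center}
No lower place $b$ is tied.
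Each wire of $L$ may be named by at most one Pass or Diff gate, and by at most one Copy gate.
A gate $\mathrm{Copy}(w)$ is allowed only if $\mathrm{Pass}(w)$ occurs lower in $L'$.

\begin{lemma}\label{lem:gate}
The layer $L'$ is clean.
The gates $\mathrm{Pass}(w)$ and $\mathrm{Copy}(w)$ have value $w(z)$, and $\mathrm{Diff}(w,y)$ has value $w(z)\wedge\neg y(z)$.
\end{lemma}
\begin{proof}
We fix $z$ and omit it from the notation.
First consider a pair $\{v,t\}$ with $v\in L'$ and $t\in L$, and let $\bar t$ be the other place of the wire of $t$.
Since $L$ is clean, the pair can be true only if this wire has value $1$, $v$ is not tied, and $\bar t\in T(v)$.
The lowest such $v$ gives a true pair.
Any higher such $v$ gives a false pair, because the lowest one is a drop with a true result lying above $T(v)$.

Write $a^*>b^*$ for the places of a Copy gate. The true pairs of this kind are exactly the following:
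\begin{itemize}
\item $\{b,w^-\}$, where $b$ belongs to $\mathrm{Pass}(w)$ or $\mathrm{Diff}(w,y)$ and $w=1$;
\item $\{b,y^+\}$, where $b$ belongs to $\mathrm{Diff}(w,y)$ and $y=1$;
\item $\{b^*,w^+\}$, where $b^*$ belongs to $\mathrm{Copy}(w)$ and $w=1$.
\end{itemize}

Now let $\{u,v\}\subseteq L'$ be true, with $u>v$.
Then $\{v,t\}$ is on this list for some $t\in T(u)$.
The place $y^+$ in the second item lies in no target of $L'$.
Comparing the other two items with the table, we see that $\{u,v\}$ is a wire, or else $u=b^*$ and $v=b$ for gates $\mathrm{Copy}(w)$ and $\mathrm{Pass}(w)$ with $w=1$.

In particular, the lower place of a Pass or Diff gate is never the upper member of a true pair in $L'$.
So the wire $\{a,b\}$ of such a gate is true exactly when the highest $t\in L$ with $\{b,t\}$ true is $w^-$.
This gives the values $w$ and $w\wedge\neg y$.

The exceptional pair $\{b^*,b\}$ is false.
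Indeed, when $w=1$, the place $a$ of $\mathrm{Pass}(w)$ is a drop with a true result, and it lies above $T(b^*)$.
Hence $L'$ is clean, and $b^*$ is never the upper member of a true pair in $L'$.
It follows that $\{a^*,b^*\}$ is true exactly when $w=1$.
\end{proof}

Pass gates permute and discard wires, and Copy gates duplicate them.
The operation $w\wedge\neg y$ and the constant $1$ generate all Boolean functions.
So, above a clean layer with a wire of constant value $1$, finitely many layers of gates compute any given tuple of Boolean functions of its wires.

\subsubsection{Data Stages}

We write a set of data places as a binary word, whose leftmost letter refers to the highest data place.
Let $\Next(z)$ consist of $z$ and all words obtained from $z$ by changing one $0$ to $1$.

Let $L$ be a clean layer with wires $w_0,\dots,w_m$, where $m\ge1$.
A \emph{data stage} above $L$ consists of the following, from bottom to top.
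\begin{enumerate}
\item A layer $L^1$ of the gates $\mathrm{Pass}(w_1),\dots,\mathrm{Pass}(w_m)$.
\item A layer $L^2$ with one Pass gate for each wire of $L^1$.
\item An untied data place $D$, whose target consists of $\bot$ and all places up to $\max L$.
\item A layer $L^3$ with wires $w_0',\dots,w_m'$.
The lowest wire is $w_0'=\{a_0,b_0\}$, where $T(a_0)=\{w_0^+\}$ and $T(b_0)=\{w_0^-\}$.
The place $b_0$ is tied to $D$, and $a_0$ is not tied.
For $i\ge1$, the wire $w_i'$ has the targets and the tie of a Pass gate for the wire of $L^2$ that carries $w_i$.
\end{enumerate}

\begin{lemma}\label{lem:data}
The layer $L^3$ is clean, and
\[
 w_0'(0z)=0,\qquad w_i'(0z)=w_i(z)\quad(i\ge1),\qquad
 w_i'(1z)=\bigvee_{z'\in\Next(z)}w_i(z')\quad(i\ge0).
\]
\end{lemma}
\begin{proof}
Every place $u\in L^1\cup L^2\cup L^3$ has a one-element target.
Following targets from $u$ leads to a place $\fin(u)\in L$. Put $\fin(u)=u$ for $u\in L$.
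The places with a given end form a single chain of targets.
Moreover, $\fin$ is a bijection from $L^3$ to $L$ that maps $w_i'$ to $w_i$.

\medskip\noindent\textbf{Necessity.}
Let $X$ be a pair of places in $L\cup L^1\cup L^2\cup L^3$, let $\eta\in\{0,1\}$, and suppose that $(\eta z)\cup X$ is true.
Along the main line, the tokens of $X$ move to their ends.
A token on $D$ is deleted or moves to an empty data place, by Fact~\ref{fact:two}.
Since $L$ is clean,
\begin{equation}\label{eq:end}
 \text{$\fin(X)$ is a wire $w_i$, and $w_i(z')=1$,}
\end{equation}
where $z'=z$ if $\eta=0$, and $z'$ is some word in $\Next(z)$ if $\eta=1$.
Thus $L^3$ is clean.
Also $w_0'(0z)=0$, because a main line would reach a configuration whose highest place $b_0$ is tied to the empty place $D$.
Hence each left-hand side in the lemma is at most the right-hand side.

\medskip\noindent\textbf{Sufficiency.}
We first observe that
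\begin{equation}\label{eq:lone}
 (1z)\cup\{v\}\ \text{ is false for every }v\in L^2\cup(L^3\setminus w_0').
\end{equation}
Indeed, along a main line the token on $v$ would be in $L^2$ when the token on $D$ moves, and the latter lands below $L^1$.
The former is then alone in $L^1\cup L^2$.
It is on a tied place of $L^2$, or it moves to a tied place of $L^1$.
In both cases the main line cannot continue.

Suppose that the right-hand side for $w_i'(\eta z)$ is $1$.
Write $w_i'=\{a,b\}$ with $a>b$, and let $t_a$ and $t_b$ be the targets of $a$ and $b$.
The configuration $(\eta z)\cup\{t_a,t_b\}$ is true.
For $\eta=0$ this follows from Lemma~\ref{lem:gate}.
For $\eta=1$, some drop in $T(D)$ has a true result, by Lemma~\ref{lem:gate} if $i\ge1$ and directly if $i=0$.
Every drop above $T(D)$ is a control place, and has a false result by Fact~\ref{fact:two}.

We now verify, in this order, that $(\eta z)\cup\{b,t_a\}$ and $(\eta z)\cup\{a,b\}$ are true.
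In each of them the tie condition holds, and the drop into the target has a true result.
A higher drop to a control place changes the end of exactly one of the two tokens, so its result is false by \eqref{eq:end}.
A higher drop to $D$ is possible only if $\eta=0$, in which case $i\ge1$, and its result is false by \eqref{eq:lone}.
Hence $w_i'(\eta z)=1$.
\end{proof}

\subsection{Simulation of an Alternating Machine}\label{sec:machine}

Lemmas~\ref{lem:gate} and~\ref{lem:data} allow a periodic board to evaluate the following kind of recursion.

\begin{definition}
A \emph{scanner} consists of a finite set $Q$, an element $q_0\in Q$, a subset $Q_{\mathrm{acc}}\subseteq Q$, and maps $\varphi_0\colon Q\to Q$ and $\varphi_1\colon2^Q\to Q$.
It assigns the value $q_0$ to the empty word, and values to all other binary words by
\[
 V(0z)=\varphi_0(V(z)),\qquad V(1z)=\varphi_1\bigl(\{V(z'):z'\in\Next(z)\}\bigr).
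\]
It \emph{accepts} $z$ if $V(z)\in Q_{\mathrm{acc}}$.
\end{definition}

\begin{lemma}\label{lem:scanner}
For every scanner there is an eventually periodic bound function, of the form in Section~\ref{sec:rule}, with the following property.
For each word $z$ there is a position $S_z$ such that $\G(S_z)=1$ if and only if the scanner accepts $z$.
If $z$ has length $N\geq 1$ and contains $n$ ones, then $S_z$ has $n+4$ heaps, each of size $O(N)$.
It can be computed in polynomial time from $N$ and the locations of the ones, all written in binary.
\end{lemma}
\begin{proof}
Call a clean layer \emph{standard} if it has two wires $w_0,w_1$ of constant value $1$, one wire for each $q\in Q$ indicating whether $V(z)=q$, and an output wire indicating whether $z$ is accepted.
Gates above $\{p_1,p_2\}$ produce a standard layer with no data place below it.

Put a data stage above a standard layer.
By Lemma~\ref{lem:data}, the wire $w_0'$ gives the new letter, and $w_1'$ has constant value $1$.
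The wires indexed by $Q$ give $\{V(z)\}$ if the new letter is $0$, and $\{V(z'):z'\in\Next(z)\}$ if it is $1$.
A fixed sequence of layers of gates therefore produces a standard layer again.
Repeat this data stage and these layers forever.

From the second repetition on, $s-\hi(s)$ is periodic in $s$ on the non-idle seats.
The same holds for $s-\lo(s)$, except at data places.
There $\lo(s)=0$, so the foot has bound $\infty$.
Thus $f$ is eventually periodic.

Let $S_z$ consist of the data places specified by $z$, the output wire of the standard layer following the $N$th data place, and the heaps $[g]$ and $[g-3]$ for the first guard $g$ above that wire.
Lemma~\ref{lem:board} gives the required equivalence.
The size of each heap is an affine function of the number of the repetition to which it belongs.
\end{proof}

It remains to find a scanner with a hard acceptance problem.
We use the theorem of Chandra, Kozen and Stockmeyer~\cite{chandra} that alternating polynomial time equals PSPACE and alternating polynomial space equals EXPTIME.

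An \emph{alternating queue machine} has finitely many states, each accepting, existential or universal.
It holds a word of a fixed length $n\ge2$ over a finite alphabet.
In state $q$ it deletes the first letter $\gamma$, chooses $(q',\gamma')$ from a non-empty set $\Delta(q,\gamma)$, appends $\gamma'$, and enters state $q'$.
Acceptance within $\tau$ steps is defined as usual for alternating machines.

Such a machine simulates one step of a space-bounded alternating Turing machine by rotating the tape once through the queue.
The number of queue steps needed is linear in the space bound.
Combine machines for a PSPACE-complete and an EXPTIME-complete language, and pad their inputs to the space bounds.
This gives one fixed queue machine for which the question
\begin{center}
does it accept from a given state and a given word within $\tau$ steps?
\end{center}
is PSPACE-hard for $\tau$ in unary and EXPTIME-hard for $\tau$ in binary.

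Let $\Sigma$ be the set of pairs (state, letter), and let $\mu=|\Sigma|$.
Encode the elements of $\Sigma$ by the $\mu$ binary words of length $\mu$ that contain exactly one $1$.
Call a binary word \emph{valid} if, up to leading zeros, it has the form
\[
 \mathrm{code}(\sigma_1)\cdots\mathrm{code}(\sigma_n)\,0^{\mu\tau},\qquad n\ge2,\quad\tau\ge0.
\]
The fields of length $\mu$ are counted from the right end.
The letters of $\sigma_1,\dots,\sigma_n$ form the queue, and the state in $\sigma_n$ is the current state.
Put $A(z)=1$ if $z$ is valid and the machine accepts from this state and queue within $\tau$ steps. Otherwise put $A(z)=0$.

\begin{lemma}\label{lem:machine}
Some scanner accepts exactly the words $z$ with $A(z)=1$.
\end{lemma}
\begin{proof}
A deterministic finite automaton reading from right to left can determine whether a word is valid.
For a valid word it can also determine $\sigma_1$, $\sigma_n$ and the parity of $n+\tau$.
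Let $H(z)$ be its state after reading $z$, and let $\kappa(z)$ be the number of ones in $z$ modulo $3$.
We show that
\[
 V(z)=(\kappa(z),H(z),A(z))
\]
satisfies the recursion of a scanner.
Since $A(0z)=A(z)$, the value $V(0z)$ is determined by $V(z)$.

Consider the set $\{V(z'):z'\in\Next(z)\}$.
The word $z$ contributes the first coordinate $\kappa(z)$, and every other word contributes $\kappa(z)+1$.
As we count modulo $3$, the set determines both $V(z)$ and $\{V(z'):z'\in\Next(z),\ z'\ne z\}$.
In particular, it determines $\kappa(1z)$ and $H(1z)$.

If $1z$ is not valid, then $A(1z)=0$.
If it is valid and its current state is accepting, then $A(1z)=1$.
Otherwise let $1z$ encode $\sigma_1,\dots,\sigma_n$ and $\tau$.
Then the non-zero fields of $z$ are the codes of $\sigma_2,\dots,\sigma_n$.
A valid word $z'\in\Next(z)\setminus\{z\}$ has its new $1$ either in the field of $\sigma_1$ or in the field immediately after $\sigma_n$.
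These two cases are distinguished by the parity recorded in $H(z')$.
In the second case, $z'$ encodes $\sigma_2,\dots,\sigma_n,\sigma$ and $\tau-1$ for some $\sigma\in\Sigma$.
Every $\sigma$ occurs if $\tau\ge1$, and none occurs if $\tau=0$.

Call such a word $z'$ a \emph{successor} if $\sigma\in\Delta(q,\gamma)$, where $q$ is the state in $\sigma_n$ and $\gamma$ is the letter in $\sigma_1$.
Whether $z'$ is a successor can be read from $H(1z)$ and $H(z')$.
If $q$ is existential, then $A(1z)=1$ exactly when some successor $z'$ has $A(z')=1$.
If $q$ is universal, then $A(1z)=1$ exactly when a successor exists and all successors $z'$ have $A(z')=1$.
So the set also determines $A(1z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:scanner} to the scanner of Lemma~\ref{lem:machine}.
Parts (1) and (2) were proved in Section~\ref{sec:rule}.
An instance with a queue of length $n$ and time bound $\tau$ gives a word with $n$ ones and length $\mu(n+\tau)$.
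This word gives a position with $n+4$ heaps of size $O(n+\tau)$, which has value $1$ exactly when the machine accepts within $\tau$ steps.
The reduction takes polynomial time when $\tau$ and the heap sizes are both in binary, and also when both are in unary.
This proves the two hardness assertions for $\G$, and Lemma~\ref{lem:ones} transfers them to $\G^-$.

For the upper bounds, at most $(x_1+1)^n$ positions are reachable from a position with $n$ heaps.
Their values can be tabulated in time exponential in the binary length of the input.
A depth-first evaluation has depth at most the number of stones and stores at most $x_1$ follower values at each level.
It therefore uses polynomial space when the input is in unary.
\end{proof}

\section{Conclusion}

\subsection{Results}

We determined the normal and mis\`ere outcomes of Greedy Nim under an arbitrary size-dependent bound.
For every fixed eventually periodic bound, they can be computed in polynomial time from the heap sizes in binary.
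The corresponding statement for Grundy values is false.
With an unbounded number of heaps, recognizing value $1$ can be EXPTIME-complete, even when the outcome follows a parity rule and the bounded sizes have arbitrarily small density.

\subsection{Future work}

The Grundy values of Greedy Nim itself remain to be determined.
Theorem~\ref{thm:main} shows that an efficient algorithm for them could not extend to all sparse, eventually periodic restrictions of the rule.
It also suggests looking for a hardness proof when the number of heaps is unbounded.
Our construction depends on windows whose lower ends $\ell(x)$ are not monotone in $x$, since this is what allows wires to cross.
A natural next question is whether recognizing a fixed Grundy value can be hard for an eventually periodic $f$ with non-decreasing $\ell$.
Another is the complexity of the Grundy values of $k$-Bounded Greedy Nim when $k$ is part of the input.

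\end{document}
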